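\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{twr}{Theorem}[section]
\newtheorem{lem}[twr]{Lemma}
\newtheorem{cor}[twr]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[twr]{Remark}

\begin{document}

\title{Two-sided lower tail estimates for nonnegative chaoses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a polynomial with nonnegative coefficients in independent nonnegative random variables, with at most $d$ different variables in each monomial. Without any assumption on the distributions, we determine $1-\ln\Pro(S\le t)$ for every $t\ge0$, up to a factor depending only on $d$. The estimate is a deterministic variational expression in the coefficients and the one-dimensional tails, and the level $t$ is the same on both sides. We also obtain a decoupling inequality for lower tails of tetrahedral chaoses and two-sided bounds for Laplace transforms and, with a change of order, for negative moments. For variables with logarithmically concave distribution functions, we show that the Chernoff bound for the lower tail is sharp up to a universal power and factor, whatever the degree.

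\medskip\noindent\textbf{\textit{AMS MSC 2020:}} 60E15, 60F10
\end{abstract}

\section{Introduction}

A nonnegative chaos of order $d$ is, in its simplest form, a random variable
\begin{equation}\label{chaos}
S=\sum_{1\le i_1,\ldots,i_d\le n}a_{i_1,\ldots,i_d}X_{i_1}\cdots X_{i_d}
\end{equation}
with nonnegative coefficients and independent nonnegative $X_1,\ldots,X_n$. One would like to read off the distribution of $S$ from the coefficients and the laws of the $X_i$, with errors that do not depend on $n$.

Much is known about large values of $S$. Lata{\l}a \cite{La} found the order of the moments for $d=1$. For general $d$, two-sided estimates of moments and upper tails are due to Lata{\l}a and {\L}ochowski \cite{LL} for logarithmically concave tails, and to Meller \cite{Me} under the condition $\|X_i\|_{2p}\le A\|X_i\|_p$. Symmetric variables under the same condition are treated in \cite{Me2}.

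These results give no rate of decay for the lower tail $\Pro(S\le t)$. Moreover, estimates in which $t$ is multiplied by a constant lose much of the information about it: if $S$ is concentrated, the lower tail is already very small at $t=0.99\,\E S$. Two-sided bounds at an unchanged level have been studied mainly in two settings. Hahn and Klass \cite{HK} showed that for a sum of arbitrary i.i.d.\ variables the tail lies, up to constant factors, between a truncated exponential bound and its square; see \cite{KN} for quantile bounds without identical distribution. For polynomials in Bernoulli variables the basic upper bound is Janson's inequality \cite{Ja}. Janson and Warnke \cite{JW} proved that its exponent has the right order under weak dependence and in symmetric examples such as subgraph counts. Under conditions on the degrees of the underlying hypergraph, even the leading constant is given by a variational problem, see Kozma and Samotij \cite{KS} and Kwan and Pham \cite{KP}.

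Here we determine the order of $1-\ln\Pro(S\le t)$ for all nonnegative coefficients, all distributions and all levels, with constants depending only on $d$. The variables need not be identically distributed, and they need not have any finite moment. We know of no earlier estimate of this kind for general distributions, even for quadratic forms.

The answer may be described as follows. Raise some rare small values of the $X_i$, and discard a part of the chaos. Replace what is left by the sum of its linear part and an independent Gaussian variable, and take the Chernoff bound of this sum of independent variables. The best bound obtained in this way has the correct exponent, up to a factor depending on $d$.

The main work is the lower bound for the probability. Convex duality describes how strongly each part of the chaos should be suppressed, and a triangular map carries this out at a controlled cost in entropy. This makes the \emph{mean} of $S$ at most $t$. To make the \emph{event} $\{S\le t\}$ likely we also need a truncation. The right truncation depends on the change of measure, which in turn depends on the truncation, so we choose the two together by a fixed point argument.

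\section{Notation and main results}

Throughout, $d\ge1$ and $X_1,\ldots,X_n$ are independent nonnegative r.v.'s. We write $x_I=(x_i)_{i\in I}$. Inequalities between vectors and the operations $\vee,\wedge$ are coordinatewise. The notation $A\sim_dB$ means that $A\le C(d)B$ and $B\le C(d)A$; both sides may be infinite.

It is convenient to allow more than polynomials. A \emph{half-line} is a set $[c,\infty)$ or $(c,\infty)$ with $c\ge0$. A \emph{step kernel} on $I$ is a finite linear combination, with nonnegative coefficients, of functions $\prod_{i\in I}\one_{A_i}(x_i)$, where the $A_i$ are half-lines. A \emph{kernel} is a finite function on $[0,\infty)^I$ which is the pointwise limit of a nondecreasing sequence of step kernels. If the $f_i$ are nonnegative and nondecreasing, dyadic approximation shows that $\prod_{i\in I}f_i(x_i)$ and $\min_{i\in I}f_i(x_i)$ are kernels. A \emph{nonnegative chaos of order at most $d$} is a finite sum
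\begin{equation}\label{general}
S=\sum_mF_m(X_{I_m}),\qquad |I_m|\le d,
\end{equation}
where the $F_m$ are kernels. We regard the representation \eqref{general} as given. This class contains every polynomial with nonnegative coefficients whose monomials involve at most $d$ different variables.

We call $W$ a \emph{minorant} of $S$, and write $W\prec S$, if $W=\sum_mG_m(X_{I_m})$ for step kernels such that $G_m(X_{I_m})\le F_m(X_{I_m})$ a.s.\ for each $m$. Put
\[
\Psi(W)=\sum_{i=1}^n\ln\E\exp\big(\E W-\E(W\mid X_i)\big)+\Var W,
\]
\[
J_S(t)=\sup\big\{\lambda(\E W-t)-\Psi(\lambda W)\ :\ \lambda\ge0,\ W\prec S\big\}.
\]
Each constraint on $W$ involves at most $d$ variables, and $\E W$ and $\Psi(W)$ are explicit finite expressions in the one-dimensional tails, see \eqref{hoeff} and \eqref{cov}. In the unknowns $(\lambda,\lambda W)$, the definition of $J_S(t)$ is a concave maximization problem.

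For $b\in[0,\infty)^n$ let $S^b$ be the chaos in $X$ with kernels $x\mapsto F_m(x\vee b_{I_m})$. Define
\[
R_S(t)=\sup_{b\in[0,\infty)^n}\min\Big\{J_{S^b}(t),\ -\ln\sum_{i=1}^n\Pro(X_i<b_i)\Big\}.
\]
The choice $b=0$ shows that $0\le J_S(t)\le R_S(t)\le\infty$. Our main result is the following.

\begin{twr}\label{main}
Let $S$ be a nonnegative chaos of order at most $d$, and let $\kappa=2\cdot10^5d^416^d$. Then for every $t\ge0$,
\[
\exp\big(-\kappa(R_S(t)+1)\big)\le\Pro(S\le t)\le2\exp\big(-R_S(t)/d\big).
\]
In particular, $1-\ln\Pro(S\le t)\sim_d1+R_S(t)$.
\end{twr}

The truncation cannot be omitted, and $\kappa$ has to grow exponentially in $d$ (Remark \ref{sharp}). Without truncation, the formula describes the Laplace transform and the Chernoff exponent
\[
\Lambda_S(t)=\sup_{\lambda\ge0}\big(-\lambda t-\ln\E e^{-\lambda S}\big).
\]

\begin{twr}\label{laplace}
Let $S$ be a nonnegative chaos of order at most $d$. Then for every $t\ge0$,
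\begin{equation}\label{cramer}
\frac1dJ_S(t)\le\Lambda_S(t)\le d^216^dJ_S(t).
\end{equation}
Moreover, with $\Gamma_S=\sup_{W\prec S}(\E W-\Psi(W))$,
\begin{equation}\label{lapl}
\frac1d\Gamma_S\le-\ln\E e^{-S}\le d^216^d\,\Gamma_S.
\end{equation}
\end{twr}

For lower tails, the natural counterpart of logarithmically concave tails is logarithmic concavity of the functions $x\mapsto\Pro(X_i\le x)$. The uniform, gamma, Weibull, lognormal and Pareto laws all have this property. For polynomials in such variables no truncation is needed.

\begin{twr}\label{logconc}
Suppose that the $X_i$ have logarithmically concave distribution functions, and let $S$ be a polynomial in $X$ with nonnegative coefficients, of any degree. Then for every $t\ge0$,
\[
\frac1{16}e^{-4\Lambda_S(t)}\le\Pro(S\le t)\le e^{-\Lambda_S(t)}.
\]
Hence $1-\ln\Pro(S\le t)\sim_d1+J_S(t)$ if each monomial involves at most $d$ variables.
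\end{twr}

We return to arbitrary distributions. The first part of the next statement extends the theorem of Hahn and Klass to chaoses, with a larger power. In the second we use the notation $\|S\|_{-p}=(\E S^{-p})^{-1/p}$.

\begin{cor}
Let $S$ be a nonnegative chaos of order at most $d$.

\noindent{\rm(i)} For $t\ge0$ let $\Delta(t)=\inf_b\big(\sum_i\Pro(X_i<b_i)+e^{-\Lambda_{S^b}(t)}\big)$. Then
\[
\big(\Delta(t)/(2e)\big)^{d\kappa}\le\Pro(S\le t)\le\Delta(t).
\]
{\rm(ii)} Let $m(p)=\inf_{t>0}te^{R_S(t)/p}$. Then for every $p>0$,
\[
3^{-1/p}\,m(2dp)\le\|S\|_{-p}\le e^{\kappa/p}\,m(p/\kappa).
\]
\end{cor}

\begin{proof}
We have $S=S^b$ on the event $\{X\ge b\}$. The Chernoff bound and the first inequality in \eqref{cramer}, both applied to $S^b$, give
\begin{equation}\label{upper}
\Pro(S\le t)\le\Delta(t)\le2e^{-R_S(t)/d}.
\end{equation}
Together with the lower bound of Theorem \ref{main}, this proves (i). The same lower bound and $\E S^{-p}\ge t^{-p}\Pro(S\le t)$ yield the second inequality in (ii). If $m=m(2dp)>0$, then \eqref{upper} gives $\Pro(S\le t)\le2(t/m)^{2p}$ for all $t>0$. Therefore $\E(m/S)^p\le1+\int_1^\infty2s^{-2}ds=3$.
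\end{proof}

The decoupling theorem of de la Pe\~na and Montgomery-Smith \cite{PM} compares upper tails at levels that differ by a constant factor. For lower tails of nonnegative chaoses, the exponents can be compared at the same level, and the array need not be symmetric.

\begin{cor}\label{dec}
Let $S$ be given by \eqref{chaos}, with nonnegative coefficients that vanish whenever two indices coincide. Let $X^{(1)},\ldots,X^{(d)}$ be independent copies of $X$, and let $\widetilde S=\sum a_{i_1,\ldots,i_d}X^{(1)}_{i_1}\cdots X^{(d)}_{i_d}$. Then for all $t\ge0$,
\[
1-\ln\Pro(S\le t)\sim_d1-\ln\Pro(\widetilde S\le t).
\]
\end{cor}

\section{Preliminaries}

We often use Harris' inequality \cite{Ha}: two bounded functions of independent r.v.'s which are both nondecreasing, or both nonincreasing, have nonnegative covariance. For a probability measure $\mu$ with density $g$ on a unit cube, we put
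\[
H(\mu)=\int g\ln g=\int h(g),\qquad h(y)=y\ln y-y+1\ge0.
\]
For bounded $\varphi$, the Gibbs variational principle states that
\begin{equation}\label{gibbs}
-\ln\int e^{-\varphi}\le\int\varphi\,d\mu+H(\mu),
\end{equation}
with equality when $g$ is proportional to $e^{-\varphi}$. If $E$ has Lebesgue measure $|E|>0$, the choice $\varphi=\one_E\ln|E|$ gives
\begin{equation}\label{event}
\mu(E)\ln(1/|E|)\le H(\mu)+\ln2.
\end{equation}

Chaoses with step kernels may be transferred to the cube. Let $U$ be uniform on $[0,1]^n$, and realize $X_i$ as a nonincreasing function of $U_i$. For every half-line $A$ we then have $\{X_i\in A\}=\{U_i\le\Pro(X_i\in A)\}$ a.s.

Fix finite sets $\Theta_i\subset(0,1)$. Let $\cA$ consist of those $\alpha\in\prod_i(\Theta_i\cup\{1\})$ for which $I(\alpha)=\{i:\alpha_i<1\}$ has at most $d$ elements. Write
\[
\one_\alpha(u)=\one_{\{u\le\alpha\}},\qquad\pi_\alpha=\prod_i\alpha_i,\qquad
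\cW=\Big\{\sum_{\alpha\in\cA}w_\alpha\one_\alpha:\ w_\alpha\ge0\Big\}.
\]
Let $\cW_0\subset\cW$ be the subcone in which the constant $\one_{(1,\ldots,1)}$ has coefficient zero. We identify $W\in\cW$ with the r.v.\ $W(U)$. For suitable $\Theta_i$, a chaos with step kernels is a.s.\ equal to some $\sum a_\alpha\one_\alpha\in\cW$. In that case $\sum w_\alpha\one_\alpha$ is a minorant of it whenever $0\le w\le a$: multiply each occurrence of $\one_\alpha$ in each kernel by $w_\alpha/a_\alpha$.

For $s\in(0,1]$ let
\[
e_s(u)=\frac{\one_{\{u\le s\}}}s-1,\qquad\bar e_s(u)=\frac1u\int_0^ue_s=\frac1{s\vee u}-1.
\]
Both functions are nonincreasing, $\int_0^1e_s=0$, and $\int_0^1e_se_{s'}=\bar e_s(s')\ge0$. Since $\one_\alpha(u)=\pi_\alpha\prod_i(1+e_{\alpha_i}(u_i))$, each $W=\sum w_\alpha\one_\alpha$ has the orthogonal (Hoeffding) decomposition
\begin{equation}\label{hoeff}
W=\E W+\sum_{1\le|L|\le d}W_L,\qquad W_L(u)=\sum_\alpha w_\alpha\pi_\alpha\prod_{i\in L}e_{\alpha_i}(u_i).
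\end{equation}
With $W_i=W_{\{i\}}$ we have $\Psi(W)=\sum_i\ln\int_0^1e^{-W_i}+\Var W$. Also $\E W=\sum w_\alpha\pi_\alpha$ and
\begin{equation}\label{cov}
\Cov(\one_\alpha,\one_\beta)=\pi_\alpha\pi_\beta\Big(\prod_i\frac1{\alpha_i\vee\beta_i}-1\Big)\ge0.
\end{equation}

Our first lemma gives the upper bounds for probabilities. The use of Harris' inequality for this purpose goes back to Janson \cite{Ja}; see also \cite{BLM}. The covariance comparison in the proof is a device of Newman \cite{Ne}.

\begin{lem}\label{mgf}
For every $W\in\cW$,
\[
\ln\E e^{\E W-W}\le\sum_{k=1}^n\ln\int_0^1e^{-W_k}+(d-1)\Var W.
\]
\end{lem}

\begin{proof}
Let $M_k=\E(W\mid U_1,\ldots,U_k)$. Fix $k$, and for $y\in[0,\infty)^{\cA}$ put
\[
\psi(y)=\ln\int_0^1\exp\Big(\sum_\alpha y_\alpha(\alpha_k-\one_{\{s\le\alpha_k\}})\Big)ds.
\]
This function is convex. Let $\nu_y$ be the probability measure with density proportional to the integrand. The density is nondecreasing, so $\nu_y[0,s]\le s$. Hence
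\begin{gather}
\partial_\alpha\psi=\alpha_k-\nu_y[0,\alpha_k]\ge0,\nonumber\\
0\le\partial_\alpha\partial_\beta\psi=\nu_y[0,\alpha_k\wedge\beta_k]\big(1-\nu_y[0,\alpha_k\vee\beta_k]\big)\le m_{\alpha\beta},\label{second}
\end{gather}
where $m_{\alpha\beta}=(\alpha_k\wedge\beta_k)\one_{\{k\in I(\alpha)\cap I(\beta)\}}$.

Set $Y_\alpha=w_\alpha\prod_{i<k}\one_{\{U_i\le\alpha_i\}}\prod_{i>k}\alpha_i$. Then
\[
e^{-M_{k-1}}=\E(e^{-M_k}\mid U_1,\ldots,U_{k-1})\,e^{-\psi(Y)},
\]
and both factors on the right are nondecreasing in $U$. The inequalities of Harris and Jensen give
\begin{equation}\label{onestep}
\ln\E e^{-M_k}\le\ln\E e^{-M_{k-1}}+\E\psi(Y).
\end{equation}
We have $\psi(\E Y)=\ln\int e^{-W_k}$. By \eqref{second}, the function $\sum_\beta m_{\alpha\beta}y_\beta-\partial_\alpha\psi(y)$ is nondecreasing in $y$. Using convexity and then Harris' inequality, we get
\[
\E\psi(Y)-\psi(\E Y)\le\sum_\alpha\Cov(Y_\alpha,\partial_\alpha\psi(Y))\le\sum_{\alpha,\beta}m_{\alpha\beta}\Cov(Y_\alpha,Y_\beta).
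\]
If $k\in I(\alpha)\cap I(\beta)$ and $\gamma_i=1/(\alpha_i\vee\beta_i)$, then by \eqref{cov}
\[
m_{\alpha\beta}\Cov(Y_\alpha,Y_\beta)=w_\alpha w_\beta\pi_\alpha\pi_\beta\,\gamma_k\Big(\prod_{i<k}\gamma_i-1\Big)\le w_\alpha w_\beta\Cov(\one_\alpha,\one_\beta).
\]
The middle expression vanishes for the smallest $k$ in $I(\alpha)\cap I(\beta)$. So each pair $(\alpha,\beta)$ contributes for at most $d-1$ values of $k$, and it remains to sum \eqref{onestep} over $k$.
\end{proof}

Next we pass to the dual problem. A \emph{profile} is a pair $\xi=(Q,V)$, where $V\in\cW_0$ and $Q=(Q_1,\ldots,Q_n)$ consists of probability measures on $[0,1]$ with nondecreasing step densities. We define
\[
c(\xi)=\sum_iH(Q_i)+\frac14\Var V,\qquad
\Phi_\alpha(\xi)=\sum_{i\in I(\alpha)}\Big(1-\frac{Q_i[0,\alpha_i]}{\alpha_i}\Big)+\frac{\Cov(V,\one_\alpha)}{\pi_\alpha}.
\]
The cost $c$ is convex, and each $\Phi_\alpha$ is affine and nonnegative. One may think of $\Phi_\alpha(\xi)$ as the fraction by which $\xi$ is meant to reduce the probability of $\{U\le\alpha\}$.

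Let $\cK$ be the set of profiles in which each $Q_i$ has constant density between consecutive points of $\Theta_i\cup\{0,1\}$. Let $\cK_p=\{\xi\in\cK:c(\xi)\le p\}$. This is a convex subset of a finite-dimensional space. It is compact, because $\Var(\sum v_\alpha\one_\alpha)\ge\sum v_\alpha^2\Var\one_\alpha$ by \eqref{cov}.

\begin{lem}\label{dual}
Let $a\in[0,\infty)^{\cA}$, $t\ge0$ and $p>0$. Suppose that $\lambda(\E W-t)-\Psi(\lambda W)\le p$ for all $\lambda\ge0$ and all $W=\sum w_\alpha\one_\alpha$ with $0\le w\le a$. Then there is $\xi\in\cK_p$ such that
\[
\sum_\alpha a_\alpha\pi_\alpha(1-\Phi_\alpha(\xi))_+\le t.
\]
\end{lem}

\begin{proof}
By \eqref{hoeff}, $\sum_\alpha w_\alpha\pi_\alpha\Phi_\alpha(\xi)=-\sum_i\int W_i\,dQ_i+\Cov(V,W)$. Hence \eqref{gibbs} and the inequality $\Cov(V,W)\le\frac14\Var V+\Var W$ give
\begin{equation}\label{conj}
\Psi(W)=\max_{\xi\in\cK}\Big(\sum_\alpha w_\alpha\pi_\alpha\Phi_\alpha(\xi)-c(\xi)\Big).
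\end{equation}
The maximum is attained when $Q_i$ has density proportional to $e^{-W_i}$ and $V$ is $2W$ without its constant term.

Let $f(w,\xi)=\sum_\alpha w_\alpha\pi_\alpha(1-\Phi_\alpha(\xi))$. If the lemma fails, then
\[
\min_{\xi\in\cK_p}\max_{0\le w\le a}f(w,\xi)>t.
\]
The function $f$ is affine in each argument, and both sets are convex and compact. By the minimax theorem there is $0\le w\le a$ with $\min_{\cK_p}f(w,\cdot)>t$. Some profile has cost $0<p$, so the Lagrange multiplier theorem for convex programs \cite[Theorem 28.2]{Ro} gives $\tau\ge0$ with
\[
\inf_{\xi\in\cK}\big(f(w,\xi)+\tau(c(\xi)-p)\big)>t.
\]
Since $c\ge0$, we may increase $\tau$ slightly and assume that $\tau>0$. By \eqref{conj}, the infimum equals $\E W-\tau\Psi(W/\tau)-\tau p$. This contradicts the assumption for $\lambda=1/\tau$.
\end{proof}

To turn a profile into a change of measure we need a one-dimensional construction. Let $\omega(x)=x^2$ for $x\ge0$ and $\omega(x)=h(1-x)$ for $x<0$. This function is convex. The formula $h(1+y)=y^2\int_0^1\frac{1-s}{1+sy}ds$ shows that $h(1-x)\le\omega(x)$ for $x\le1$, and that
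\begin{equation}\label{omega}
\omega(x)\le x^2,\qquad\omega(Mx)\le M^2\omega(x)\ \ (M\ge1),\qquad\omega(1-y)\le2h(y)\ \ (y\ge0).
\end{equation}
We write $H(G)$ for the entropy of the measure with distribution function $G$.

\begin{lem}\label{onedim}
Let $f_1,\ldots,f_N$ be nonincreasing step functions on $[0,1]$ with integral zero. Then
\[
G(s)=\min_{j\le N}\Big(s-\int_0^sf_j\Big)_+
\]
is a piecewise linear distribution function on $[0,1]$ with $G(s)\le s$, and $H(G)\le\sum_j\int_0^1\omega(f_j)$.
\end{lem}

\begin{proof}
The function $G_j(s)=(s-\int_0^sf_j)_+$ is convex and nonnegative, with $G_j(0)=0$ and $G_j(1)=1$. So it is a distribution function and $G_j(s)\le s$. If $s_0$ is its largest zero, then $\int_0^{s_0}f_j=s_0$, and Jensen's inequality gives $s_0\le\int_0^{s_0}\omega(f_j)$. Thus
\[
H(G_j)=s_0+\int_{s_0}^1h(1-f_j)\le\int_0^1\omega(f_j).
\]
Almost everywhere $G'$ equals one of the $G_j'$. Since $h\ge0$, we get $H(G)\le\sum_jH(G_j)$.
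\end{proof}

The following lemma is the main construction. It uses a triangular (Knothe--Rosenblatt) map and the chain rule for entropy, as in the proofs of transportation inequalities \cite{Ta}. Its useful feature is that events concerning the dependent vector $U'$ are controlled by events concerning the independent vector $U$.

\begin{lem}\label{transport}
Let $\xi$ be a profile and $B\ge1$. There are numbers $\theta_{\alpha,k}\ge0$ with $\sum_{k\in I(\alpha)}\theta_{\alpha,k}=\Phi_\alpha(\xi)$, and a random vector $U'$ in $[0,1]^n$ which is a function of $U$, with the following properties.

\noindent{\rm(i)} The law $\mu$ of $U'$ has a density, and $H(\mu)\le16^dB^2c(\xi)$.

\noindent{\rm(ii)} For each $\alpha\in\cA$, if $U'\le\alpha$, then $U_k\le\alpha_k(1-B\theta_{\alpha,k})_+$ for all $k\in I(\alpha)$.
\end{lem}

\begin{proof}
Let $\xi=(Q,V)$ with $V=\sum v_\beta\one_\beta$, and let $g_k$ be the density of $Q_k$. For $1\le|L|\le d$ put
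\[
\bar V_L(u)=\sum_\beta v_\beta\pi_\beta\prod_{i\in L}\bar e_{\beta_i}(u_i).
\]
This function is nonnegative and nonincreasing. Expanding the product in \eqref{cov} gives $\Cov(V,\one_\alpha)/\pi_\alpha=\sum_{\emptyset\ne L\subset I(\alpha)}\bar V_L(\alpha)$. Therefore the numbers
\begin{equation}\label{theta}
\theta_{\alpha,k}=\Big(1-\frac{Q_k[0,\alpha_k]}{\alpha_k}\Big)+\sum_{L\subset I(\alpha),\ \max L=k}\bar V_L(\alpha)
\end{equation}
have the required sum. There are at most $1+2^{d-1}\le2^d$ terms in \eqref{theta}, all nonnegative.

For $k=\max L$ and $u_{<k}=(u_1,\ldots,u_{k-1})$ define
\[
f_L(u_{<k},s)=\sum_\beta v_\beta\pi_\beta\,e_{\beta_k}(s)\prod_{i\in L\setminus\{k\}}\bar e_{\beta_i}(u_i),\qquad
\rho_L(u)=\int_0^1f_L(u_{<k},s)^2ds.
\]
As a function of $s$, $f_L$ is a nonincreasing step function with integral zero, and its integral over $[0,s]$ is $s\bar V_L(u_{<k},s)$. Since $\int e_se_{s'}\ge0$, expanding the square shows that $\rho_L$ is nonincreasing in $u$.

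The function $f_L$ arises from $V_L$ by applying the operator $f\mapsto u^{-1}\int_0^uf$ in $|L|-1$ coordinates. By Hardy's inequality, this operator has norm at most $2$ on $L^2(0,1)$. Hence
\begin{equation}\label{hardy}
\sum_L\E\rho_L(U)\le4^{d-1}\sum_L\E V_L^2=4^{d-1}\Var V.
\end{equation}

Let $M=2^dB$. Let $G_k(\cdot\mid u_{<k})$ be the distribution function given by Lemma \ref{onedim} for the functions $M(1-g_k)$ and $Mf_L(u_{<k},\cdot)$ with $\max L=k$. Define recursively
\[
U_k'=\inf\{s\in[0,1]:\ G_k(s\mid U'_{<k})\ge U_k\}.
\]
Then $U_k'\le s$ if and only if $U_k\le G_k(s\mid U'_{<k})$. So $G_k$ is the conditional distribution function of $U_k'$ given $U'_{<k}$. Also $U'\ge U$, because $G_k(s\mid\cdot)\le s$. The chain rule, Lemma \ref{onedim} and \eqref{omega} yield
\[
H(\mu)=\sum_k\E H\big(G_k(\cdot\mid U'_{<k})\big)\le2M^2\sum_kH(Q_k)+M^2\sum_L\E\rho_L(U').
\]
Since $\rho_L(U')\le\rho_L(U)$, \eqref{hardy} bounds this by $4^dM^2c(\xi)$, which proves (i).

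Suppose that $U'\le\alpha$ and $k\in I(\alpha)$. For each $L$ in \eqref{theta} we have $\bar V_L(U'_{<k},\alpha_k)\ge\bar V_L(\alpha)$. Thus for every term $r$ of the sum \eqref{theta},
\[
U_k\le G_k(\alpha_k\mid U'_{<k})\le\alpha_k(1-Mr)_+.
\]
The largest term is at least $2^{-d}\theta_{\alpha,k}$, and (ii) follows.
\end{proof}

The last lemma is needed only for Theorem \ref{logconc}. It is a hybrid of the Pr\'ekopa--Leindler inequality and the four functions theorem. We follow the standard proof of the former by monotone parametrization, see \cite{Ga}.

\begin{lem}\label{PL}
Let $\nu$ be the product of standard exponential laws on $(0,\infty)^n$, and let $0<\theta<1$. Suppose that $f,g,\varphi$ are bounded, nonnegative, nondecreasing Borel functions such that
\[
\varphi\big((1-\theta)x+\theta(x\vee y)\big)\ge f(x)g(y)^\theta\quad\text{for all }x,y.
\]
Then $\int\varphi\,d\nu\ge\int f\,d\nu\,\big(\int g\,d\nu\big)^\theta$.
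\end{lem}

\begin{proof}
First let $n=1$. We may assume that $\int f\,d\nu=\int g\,d\nu=1$. Let $x(s)$ and $y(s)$, $0<s<1$, be the quantile functions of $f\,d\nu$ and $g\,d\nu$. They are increasing and locally Lipschitz, and so are
\[
v=x\wedge y,\qquad w=x\vee y,\qquad z=(1-\theta)x+\theta w.
\]
Write $r_x=x'e^{-x}$, and similarly for the other functions. Almost everywhere we have $f(x)r_x=g(y)r_y=1$ and $r_vr_w=r_xr_y$. The arithmetic--geometric mean inequality gives $r_z\ge r_x^{1-\theta}r_w^\theta=r_xr_y^\theta r_v^{-\theta}$. Since $\int_0^1r_v\le1$, Jensen's inequality yields
\[
\int\varphi\,d\nu\ge\int_0^1\varphi(z)r_z\ge\int_0^1r_v^{-\theta}\ge1.
\]
For $n>1$, fix the last coordinates of $x$ and $y$ and apply the statement in dimension $n-1$ to the sections. It shows that the integrals of $f,g,\varphi$ over the first $n-1$ coordinates satisfy the assumption in dimension one, so the lemma follows by induction.
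\end{proof}

\section{Proofs of the theorems}

We start with a reduction. Approximate the kernels of $S$ by nondecreasing sequences of step kernels, and let $S_N\uparrow S$ be the resulting chaoses. Every minorant of $S_N^b$ is a minorant of $S^b$, so $J_{S_N}\le J_S$ and $R_{S_N}\le R_S$. On the other hand,
\[
\Pro(S_N\le t)\downarrow\Pro(S\le t)\qquad\text{and}\qquad\Lambda_S(t)=\sup_N\Lambda_{S_N}(t).
\]
Hence it is enough to prove the second inequality in \eqref{cramer} and the first inequality of Theorem \ref{main} for step kernels.

\begin{proof}[Proof of Theorem \ref{laplace}]
Let $W\prec S$ and $\lambda\ge0$. Apply Lemma \ref{mgf} to $\lambda W/d$. By Jensen's inequality $\ln\int e^{-\lambda W_k/d}\le\frac1d\ln\int e^{-\lambda W_k}$, so
\begin{equation}\label{easy}
-\ln\E e^{-\lambda S/d}\ge\frac1d\big(\lambda\E W-\Psi(\lambda W)\big).
\end{equation}
This gives the first inequalities in \eqref{cramer} and \eqref{lapl}.

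For the converse, let $S=\sum a_\alpha\one_\alpha$ have step kernels and let $p>J_S(t)$. Take $\xi$ from Lemma \ref{dual}, and apply Lemma \ref{transport} with $B=d$. Since $|I(\alpha)|\le d$,
\[
\Pro(U'\le\alpha)\le\pi_\alpha\prod_{k\in I(\alpha)}(1-d\theta_{\alpha,k})_+\le\pi_\alpha(1-\Phi_\alpha(\xi))_+.
\]
Thus $\E S(U')\le t$. By \eqref{gibbs}, $-\ln\E e^{-\lambda S}\le\lambda t+d^216^dp$ for every $\lambda\ge0$. This completes the proof of \eqref{cramer}.

Now let $S$ be general and put $\gamma(\lambda)=\Gamma_{\lambda S}$. This function is nondecreasing, finite by \eqref{easy}, and concave because $\Psi$ is convex. Moreover $J_S(t)=\sup_{\lambda\ge0}(\gamma(\lambda)-\lambda t)$. If $t\ge0$ is the right derivative of $\gamma$ at $1$, then $\Gamma_S=t+J_S(t)$, and
\[
-\ln\E e^{-S}\le t+\Lambda_S(t)\le d^216^d\,\Gamma_S.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
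The upper bound is \eqref{upper}, whose proof used only Theorem \ref{laplace}. For the lower bound we may assume that $S=\sum a_\alpha\one_\alpha$ has step kernels and that $R_S(t)<\infty$. Set
\[
p=R_S(t)+1,\qquad\eps=\tfrac12e^{-p},\qquad K=32d.
\]

\emph{Step 1. A continuous family of truncations.}
Let $\Sigma=\{\eta\in[0,1]^n:\sum\eta_i=1\}$. For $\eta\in\Sigma$ and $s\in\Theta_i$ put
\[
\chi_i(s)=\min\Big\{1,\Big(\frac{2\eps\eta_i}{1-s}-1\Big)_+\Big\}.
\]
Define
\[
S_\eta(u)=\sum_\alpha a_\alpha\prod_{i\in I(\alpha)}\Big(\chi_i(\alpha_i)+(1-\chi_i(\alpha_i))\one_{\{u_i\le\alpha_i\}}\Big)=\sum_\alpha a_\alpha(\eta)\one_\alpha(u),
\]
where the coefficients $a_\alpha(\eta)\ge0$ are obtained by expanding the products. They are continuous in $\eta$, and $S_\eta\ge S$ on the cube. Since $\chi_i(s)=1$ for $s\ge1-\eps\eta_i$,
\begin{equation}\label{support}
a_\alpha(\eta)>0\quad\Longrightarrow\quad\alpha_i<1-\eps\eta_i\ \text{ for all }i\in I(\alpha).
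\end{equation}

Consider the half-lines $A$ that occur in coordinate $i$ of the kernels and satisfy $\Pro(X_i\notin A)<2\eps\eta_i$. There are finitely many of them and the inequality is strict. So we can choose $b_i$ in all of them with $\Pro(X_i<b_i)\le2\eps\eta_i$; if there are none, take $b_i=0$.

Now $\chi_i(s)>0$ only if $1-s<2\eps\eta_i$. Thus every factor modified in the definition of $S_\eta$ is replaced by $1$ in $S^b$, and so $S_\eta\prec S^b$. We have $\sum_i\Pro(X_i<b_i)\le e^{-p}$ and $p>R_S(t)$, so the definition of $R_S$ forces $J_{S^b}(t)\le p$. By Lemma \ref{dual}, for every $\eta\in\Sigma$ there is $\xi\in\cK_p$ with
\begin{equation}\label{feasible}
\sum_\alpha a_\alpha(\eta)\pi_\alpha(1-\Phi_\alpha(\xi))_+\le t.
\end{equation}

\emph{Step 2. The fixed point.}
Let $\cV=\{V\in\cW_0:\Var V\le1\}$. To a point $(\xi,\eta,V)$ of the compact convex set $\cK_p\times\Sigma\times\cV$ we attach the quantities
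\begin{gather*}
\phi_\alpha=\Phi_\alpha(\xi)+K\Big(\sum_{i\in I(\alpha)}\eta_i+\frac{\Cov(V,\one_\alpha)}{\pi_\alpha}\Big),\qquad z_\alpha=a_\alpha(\eta)(1-\phi_\alpha)_+,\\
Z=\sum_\alpha z_\alpha\one_\alpha,\qquad j_i=\sum_{\alpha:\,i\in I(\alpha)}z_\alpha\pi_\alpha.
\end{gather*}
All of them depend continuously on the point. Here $Z$ represents the part of the chaos that is not suppressed, and $j_i$ is the mean of those of its terms that involve coordinate $i$.

Assign to $(\xi,\eta,V)$ the set of all $(\xi^*,\eta^*,V^*)\in\cK_p\times\Sigma\times\cV$ such that
\begin{itemize}
\item $\xi^*$ satisfies \eqref{feasible} for the given $\eta$;
\item $\sum_i\eta_i^*j_i=\max_ij_i$;
\item $\Cov(V^*,Z)=\sqrt{\Var Z}$.
\end{itemize}
This set is nonempty. Indeed, Step 1 provides $\xi^*$, a vertex of $\Sigma$ serves as $\eta^*$, and $V^*$ may be taken proportional to $Z$ without its constant term. The set is also convex, and the correspondence has a closed graph. Kakutani's theorem \cite{Ka} states that such a correspondence on a compact convex subset of a Euclidean space has a point belonging to its own image.

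Fix such a point $(\xi,\eta,V)$, and put
\[
\ell=\max_ij_i,\qquad\sigma=\sqrt{\Var Z},\qquad D=\sum_\alpha z_\alpha\pi_\alpha\phi_\alpha.
\]
Since $\phi_\alpha\ge\Phi_\alpha(\xi)\ge0$, the three conditions give
\begin{equation}\label{fixed}
\E Z\le t,\qquad D\ge K\Big(\sum_i\eta_ij_i+\Cov(V,Z)\Big)=K(\ell+\sigma).
\end{equation}

\emph{Step 3. The change of measure.}
Let $Q_i'$ have the density $1-\eta_i+\eps^{-1}\one_{(1-\eps\eta_i,1]}$. Since $p\ge1$, we have $\eps\le1/5$ and $1+1/\eps\le e^{2p}$. Therefore
\[
H(Q_i')\le h(1-\eta_i)+\eps\eta_ih(1+1/\eps)\le\eta_i+\eta_i(1+\eps)\ln(1+1/\eps)\le4p\eta_i.
\]
So the profile $\xi'=(Q',V)$ has cost at most $5p$. By convexity, the same holds for $\xi''=(\xi+K\xi')/(K+1)$. If $a_\alpha(\eta)>0$, then \eqref{support} gives $Q_i'[0,\alpha_i]=(1-\eta_i)\alpha_i$ for $i\in I(\alpha)$, and hence $\phi_\alpha=(K+1)\Phi_\alpha(\xi'')$.

Apply Lemma \ref{transport} to $\xi''$ with $B=4d(K+1)\le132d^2$, and put $\vartheta_{\alpha,k}=(K+1)\theta_{\alpha,k}$. We obtain a vector $U'$ whose law satisfies
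\begin{equation}\label{entropy}
H(\mu)\le5\cdot132^2d^416^dp.
\end{equation}
Whenever $a_\alpha(\eta)>0$, we have $\sum_k\vartheta_{\alpha,k}=\phi_\alpha$, and $U'\le\alpha$ implies $U_k\le\alpha_k(1-4d\vartheta_{\alpha,k})_+$ for all $k\in I(\alpha)$. If in addition $\phi_\alpha\ge1/4$, one of these bounds is zero, so $\Pro(U'\le\alpha)=0$.

Let $\cB=\{\alpha:a_\alpha(\eta)>0,\ \phi_\alpha<1/4\}$. For $\alpha\in\cB$ define $\alpha'_k=\alpha_k(1-2\vartheta_{\alpha,k})$ if $k\in I(\alpha)$, and $\alpha'_k=1$ otherwise. Then almost surely
\begin{equation}\label{dominate}
S(U')\le S_\eta(U')\le T:=\sum_{\alpha\in\cB}a_\alpha(\eta)\one_{\{U\le\alpha'\}}.
\end{equation}

\emph{Step 4. The mean and variance of $T$.}
For $\alpha\in\cB$ write $\Pro(U\le\alpha')=x_\alpha\pi_\alpha$. Then
\[
1-2\phi_\alpha\le x_\alpha\le e^{-2\phi_\alpha}\le1-\tfrac32\phi_\alpha.
\]
We have $z_\alpha\le a_\alpha(\eta)$, and $z_\alpha>0$ only if $\phi_\alpha<1$. Consequently
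\begin{equation}\label{mean}
t-\E T\ge\E Z-\E T\ge\frac12\sum_{\alpha\in\cB}a_\alpha(\eta)\pi_\alpha\phi_\alpha+\sum_{\alpha\notin\cB}z_\alpha\pi_\alpha\ge\frac D2.
\end{equation}

Let $\alpha,\beta\in\cB$. If $I(\alpha)\cap I(\beta)=\emptyset$, the events $\{U\le\alpha'\}$ and $\{U\le\beta'\}$ are independent. Otherwise the covariance of their indicators is at most
\[
\E\one_\alpha\one_\beta-x_\alpha x_\beta\pi_\alpha\pi_\beta\le\Cov(\one_\alpha,\one_\beta)+2(\phi_\alpha+\phi_\beta)\pi_\alpha\pi_\beta.
\]
On $\cB$ we have $a_\alpha(\eta)\le\frac43z_\alpha$. For fixed $\alpha$, the sum of $z_\beta\pi_\beta$ over all $\beta$ with $I(\alpha)\cap I(\beta)\ne\emptyset$ is at most $d\ell$. Using \eqref{cov} and \eqref{fixed}, we get
\begin{equation}\label{variance}
\Var T\le\frac{16}9\big(\sigma^2+4d\ell D\big)\le\frac{16}9\Big(\frac1{K^2}+\frac{4d}K\Big)D^2\le\frac{D^2}4.
\end{equation}

By \eqref{mean}, \eqref{variance} and the one-sided Chebyshev inequality, $\Pro(T\le t)\ge1/2$. This also holds if $D=0$, since then $T$ is a.s.\ constant. Now \eqref{dominate} gives $\mu\{S\le t\}\ge1/2$. Finally, \eqref{event} and \eqref{entropy} yield
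\[
-\ln\Pro(S\le t)\le2H(\mu)+2\ln2\le\kappa p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{logconc}]
The upper estimate is the Chernoff bound, and the last assertion will follow from \eqref{cramer}. For the lower estimate put
\[
q_i(y)=\inf\{x:\Pro(X_i\le x)\ge e^{-y}\},\qquad y>0.
\]
The function $q_i$ is nonnegative and nonincreasing, and it is convex by the assumption. It maps the standard exponential law to the law of $X_i$. Substituting the $q_i$ into the polynomial, we obtain a nonincreasing function $F$ on $(0,\infty)^n$ which has the law of $S$ under $\nu$.

A product of nonnegative, nonincreasing convex functions of one variable is convex. So $F$ is convex on the segment from $x$ to $x\vee y$, and for $0<\theta<1$,
\[
F\big((1-\theta)x+\theta(x\vee y)\big)\le(1-\theta)F(x)+\theta F(y).
\]
Let $N(s)=-\ln\Pro(S\le s)$. Lemma \ref{PL}, applied to indicators of sublevel sets of $F$, gives
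\begin{equation}\label{almost}
N\big((1-\theta)s_1+\theta s\big)\le N(s_1)+\theta N(s)\qquad(s,s_1\in\R).
\end{equation}

We may assume that $N(t)>0$. Take any finite $r>0$ with $2r\le N(t)$. Let $s_1=\min\{s:N(s)\le r\}$, so that $s_1>t$, and let $\lambda=r/(s_1-t)$. We claim that $N(s)\ge\lambda(s_1-s)$ for all $s<s_1$. For $t\le s<s_1$ this holds because $N(s)>r$. For $s<t$ it follows from \eqref{almost} with $\theta=(s_1-t)/(s_1-s)$.

Thus $\lambda(s_1-S)$ is stochastically dominated by a standard exponential variable, and $\E e^{\lambda(s_1-S)/2}\le2$. It follows that
\[
\Lambda_S(t)\ge\frac{\lambda(s_1-t)}2-\ln2=\frac r2-\ln2.
\]
Taking the supremum over $r$, we get $N(t)\le4\Lambda_S(t)+\ln16$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dec}]
Take one kernel for each nonzero term of \eqref{chaos}, and first truncate all copies of $X_i$ at the same $b_i$. The indices in a term are distinct, so its arguments have the same joint law in $S$ and in $\widetilde S$. Hence the same families of step kernels define the minorants $W\prec S^b$ and $\widetilde W\prec\widetilde S^b$, and $\E W=\E\widetilde W$.

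By \eqref{hoeff}, $W_L$, viewed as a function on $[0,1]^L$, is the sum of at most $d^{|L|}$ components of $\widetilde W$, one for each choice of a copy of every $X_i$ with $i\in L$. Every nonzero component of $\widetilde W$ occurs in exactly one of these sums, and the summands have nonnegative inner products. With $C=d^d$ we obtain
\[
\Var\widetilde W\le\Var W\le C\Var\widetilde W.
\]
For $L=\{i\}$ we have $W_i=\sum_{r\le d}\widetilde W_{i,r}$ with nonincreasing summands. The inequalities of Harris and H\"older give
\[
\sum_r\ln\int e^{-\widetilde W_{i,r}}\le\ln\int e^{-W_i}\le\frac1C\sum_r\ln\int e^{-C\widetilde W_{i,r}}.
\]
The same applies to multiples of $W$. Hence $\Psi(\lambda\widetilde W)\le\Psi(\lambda W)\le\Psi(C\lambda\widetilde W)/C$, and so
\[
J_{S^b}\le J_{\widetilde S^b}\le CJ_{S^b}.
\]
The first inequality gives $R_S\le R_{\widetilde S}+\ln d$.

For a general truncation $(b_{i,r})$ of $\widetilde S$, put $b_i=\max_rb_{i,r}$. Raising the truncation levels enlarges the set of minorants, and $\sum_i\Pro(X_i<b_i)\le\sum_{i,r}\Pro(X_i<b_{i,r})$. Therefore $R_{\widetilde S}\le CR_S$, and Theorem \ref{main} completes the proof.
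\end{proof}

\begin{rem}\label{sharp}
(a) One cannot replace $R_S$ by $J_S$ in Theorem \ref{main}. Let $S=X_1$ take the values $0$ and $1$ with probabilities $q$ and $1-q$, and let $t=\E S=1-q$. Then $J_S(t)=0$, while $\Pro(S\le t)=q$ is arbitrarily small.

(b) Theorem \ref{main} fails for any $\kappa<(9/8)^d$. Let $S_0=\prod_{r=1}^d(X_{r,1}+X_{r,2})$, where the variables are independent and uniform on $\{0,1\}$. Let $S$ be the sum of $N$ independent copies of $S_0$, expanded into monomials. Then
\[
-\ln\Pro(S=0)\ge N\,\Pro(S_0>0)=N(3/4)^d.
\]
A multiple $W$ of a minorant of $S_0$ is a.s.\ a nonnegative combination of its monomials. Averaging $W$ over the swaps $X_{r,1}\leftrightarrow X_{r,2}$ gives $(\E W)S_0$, so $\E W^2\ge(3/2)^d(\E W)^2$. Consequently
\[
\E W-\Var W\le\frac1{4((3/2)^d-1)}\le(2/3)^d.
\]
Since $\Psi\ge\Var$ and the copies are independent, $J_S(0)\le N(2/3)^d$. Every $b\ne0$ has $\sum_i\Pro(X_i<b_i)\ge1/2$, so $R_S(0)\le\max\{N(2/3)^d,\ln2\}$. The claim follows on letting $N\to\infty$.
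\end{rem}

\end{document}
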